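\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Up}{\mathrm{Raise}}
\newcommand{\Down}{\mathrm{Lower}}

\title{\LARGE\bf Distributed Learning Dynamics That Reach a Non-Empty Core Exactly, Without Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A core solution of a transferable utility coalitional game is a partition of the agents, together with a division of the value of each part, that no group can improve upon. The Coalition Proposal algorithm of Hamed and Shamma reaches a core solution with probability one, provided that all coalition values and some core allocation lie on a grid whose width $\delta$ is known to the agents. We present dynamics that need no grid. An agent still stores only its aspiration and its coalition, and sends the same kinds of messages. Two rules change: (i) aspirations move by random rational multiples of the surplus or deficit of the proposed coalition, and (ii) a proposer that finds a positive surplus leaves its coalition before bargaining. Assuming exact arithmetic, we prove that in every real-valued $n$-player game with a core solution, the dynamics are absorbed at an exact core solution after $2^{O(n^3\log n)}$ iterations in expectation, regardless of the coalition values and the feasible initial state. In contrast, we exhibit games with maximum welfare $K$ on which the fixed-step algorithm needs $2^{\Omega(nK/\delta)}$ expected iterations. Finally, if agents may divide their time among coalitions, a variant of the dynamics is absorbed within the same bound at a stable and optimal time-sharing solution in every game, including games with an empty core.
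\end{abstract}

\section{INTRODUCTION}
Self-interested agents can often earn more together than apart. They must then settle who works with whom and how the proceeds are divided. Coalitional game theory treats the two questions jointly, and its central stability concept, the core, asks for an outcome that no group of agents would prefer to abandon. The tutorial \cite{saad} describes many applications in communication networks. In such systems there may be no mediator who knows the whole game, so it matters whether the agents can find a core solution through simple local negotiations.

Hamed and Shamma \cite{hs} give such a negotiation, the Coalition Proposal algorithm. A randomly activated agent proposes a coalition, learns the aspirations of its members, and adjusts its own aspiration by a fixed step $\delta$. Their main theorem states that a core solution is reached with probability one whenever one exists, under the assumption that all coalition values and all coordinates of some core allocation lie on the grid of width $\delta$. A suitable $\delta$ need not exist. When it does, it depends on the entire game, which no agent is supposed to know. The theorem gives no convergence rate, and the algorithm never settles when the core is empty.

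Payoff grids are also used in the best reply process of \cite{as}, the aspiration adaptation process of \cite{nax} for superadditive games, and the subsequent dynamics of \cite{hs2} for $B$-matchings. The schemes in \cite{wu} and \cite{nb} use real payoffs, but they approach the core only in the limit and do not form a coalition structure. The authors in \cite{mp} let a player make the largest demand that some coalition can afford. Their process converges to the set of aspirations, which gives the core in convex games. The authors in \cite{brs}, following work such as \cite{koczy}, show that the coalition structure core is accessible in at most $(n^2+4n)/4$ blocking steps. This bound is independent of the coalition values, but the payoffs along the path are real numbers chosen with knowledge of the game, so it does not provide a local rule that follows the path with positive probability. For assignment games, the authors in \cite{lp} show that memoryless dynamics can need time exponential in the number of agents.

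In this paper, we remove the grid assumption and bound the time to exact absorption by a function of the number of players alone. Our Gap Proposal algorithm keeps the agent states and message types of \cite{hs}, and assumes that real numbers are stored and compared exactly. In every game with a core solution, it reaches one in expected time $2^{O(n^3\log n)}$ (Theorem \ref{thm:main}). We know of no earlier aspiration-based dynamics with such a guarantee for general games. The algorithm of \cite{hs} has to be modified to obtain it: even under the grid assumption, its expected absorption time can be exponential in $1/\delta$ for a fixed number of players (Theorem \ref{thm:lower}). We also treat empty cores. If agents may share their time among coalitions, a variant of our dynamics is absorbed in every game, at a balanced aspiration in the sense of \cite{bennett} together with time shares that support it (Theorem \ref{thm:all}).

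Our proof follows the steering method of \cite{hs}, in which one exhibits a sequence of proposals leading to the core. The difficulty is that a core allocation may depend on many incommensurable coalition values, while a proposer sees one value at a time and remembers none. We resolve it by using coalitions whose value exactly equals their members' aspirations to pass a step size from agent to agent.

Section II sets up the games and solution concepts. Section III presents the algorithm, and Section IV analyzes it. Section V compares it with the fixed-step algorithm on explicit games, and Section VI concludes.

\section{TRANSFERABLE UTILITY GAMES}
This section recalls the core solutions of \cite{hs} and their standard linear programming relaxation \cite{bennett,shapley}.

\begin{definition}
A \textbf{transferable utility (TU) game} $(N,v)$ has players $N=\{1,\dots,n\}$, $n\ge2$, and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. A \textbf{coalition} is a non-empty subset of $N$. For $\mathbf x\in\mathbb R^n$, write $x(S)=\sum_{i\in S}x_i$. The \textbf{gap} of $S$ at $\mathbf x$ is $v(S)-x(S)$. A coalition is \textbf{blocking} if its gap is positive and \textbf{tight} if its gap is zero. The vector $\mathbf x$ is \textbf{coalitionally rational} if no coalition is blocking.
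\end{definition}

\begin{definition}
A \textbf{core solution} is a pair $(\mathbf x,\rho)$ in which $\mathbf x$ is coalitionally rational and $\rho$ is a partition of $N$ into coalitions tight at $\mathbf x$. We then call $\mathbf x$ a \textbf{core allocation}. The set of core solutions is $\Pi(v)$, and $K_v$ is the maximum of $\sum_{S\in\rho}v(S)$ over all partitions $\rho$.
\end{definition}

\begin{definition}
A \textbf{participation vector} $\mathbf w$ assigns a level $w_S\ge0$ to every coalition so that each \textbf{load} $\ell_i=\sum_{S\ni i}w_S$ is at most one. It is \textbf{balanced} if all loads equal one. A \textbf{balanced solution} is a pair $(\mathbf x,\mathbf w)$ in which $\mathbf x$ is coalitionally rational, $\mathbf w$ is balanced, and every $S$ with $w_S>0$ is tight at $\mathbf x$.
\end{definition}

Core solutions are exactly the balanced solutions with levels in $\{0,1\}$. Let $X(v)$ be the set of coalitionally rational vectors that minimize $x(N)$, and put $H=n!$. Note that $H$ bounds the absolute determinant of any matrix of order at most $n$ with entries in $\{0,\pm1\}$. The facts on polyhedra used below can be found in \cite{schrijver}.

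\begin{proposition}\label{prop:lp}
(i) If $(\mathbf x,\mathbf w)$ is a balanced solution, then $\mathbf x\in X(v)$, $\mathbf w$ maximizes $\sum_Sw_Sv(S)$ among balanced vectors, and $(\mathbf y,\mathbf w)$ is a balanced solution for every $\mathbf y\in X(v)$.

(ii) Every game has a balanced solution whose coalitions of positive level have linearly independent indicator vectors and levels of the form $p/q$ with integers $1\le p,q\le H$.
\end{proposition}
\begin{proof}
For coalitionally rational $\mathbf x$ and balanced $\mathbf w$,
\[
x(N)=\sum_Sw_S\,x(S)\ge\sum_Sw_S\,v(S),
\]
with equality if and only if $(\mathbf x,\mathbf w)$ is a balanced solution. This gives (i). Minimizing the left side and maximizing the right side are feasible dual linear programs, so an optimal pair attains equality. Taking $\mathbf w$ to be an optimal vertex and applying Cramer's rule gives (ii).
\end{proof}

In particular, if $\Pi(v)\ne\emptyset$, then $X(v)$ is the set of core allocations, and each of them has total $K_v$.

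\section{GAP PROPOSAL ALGORITHM}
A \emph{random fraction} is a number $p/q$, where the integers $p\ge0$ and $q\ge1$ are drawn independently with probabilities $1/((p+1)(p+2))$ and $1/(q(q+1))$. This law does not depend on the game. Algorithm \ref{alg} gives the pseudo code of our dynamics. In words:
\begin{enumerate}
\item Each player holds a real aspiration $a_i\ge v(\{i\})$. A player is \emph{banded} if it belongs to a formed coalition, possibly a singleton, and \emph{free} otherwise.
\item In each iteration, a random player $i$ picks a random coalition $J\ni i$, collects the aspirations of its members, and computes its gap $g$.
\item If $i$ is banded and $g\le0$, nothing happens. Otherwise, $i$ leaves its coalition, which dissolves, and asks for a raise of $\lambda|g|$, where $\lambda$ is a random fraction.
\begin{enumerate}
\item If $J$ can pay the aspirations and the raise, then $i$ receives the raise and $J$ forms.
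\item If it cannot, then $i$ stays free and concedes $\mu|g|$, where $\mu$ is a second random fraction, but it never goes below $v(\{i\})$.
\end{enumerate}
\end{enumerate}

\begin{algorithm}[!ht]
\DontPrintSemicolon
\caption{Gap Proposal Algorithm (one iteration)}\label{alg}
Activate $i\in N$ uniformly at random.\;
Player $i$ draws $J\ni i$ uniformly at random.\;
$g\leftarrow v(J)-a(J)$\;
\If{$g>0$ \textnormal{or} $i$ \textnormal{is free}}{
Dissolve the coalition of $i$, if any.\;
Draw independent random fractions $\lambda,\mu$.\;
\eIf{$a(J)+\lambda|g|\le v(J)$}{
$a_i\leftarrow a_i+\lambda|g|$\;
Dissolve all coalitions that meet $J$, and form $J$.\;
}{
$a_i\leftarrow\max\{v(\{i\}),\,a_i-\mu|g|\}$\;
}}
\end{algorithm}

Note that a banded player risks its position only if it belongs to a blocking coalition. The same restriction governs experimentation in \cite{as}. Note also that a free player who proposes a tight coalition forms it without changing its aspiration.

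\section{ANALYSIS OF THE GAP PROPOSAL ALGORITHM}
We use the state space of \cite{hs}, without the grid.

\begin{definition}
An \textbf{environment state} is a pair $(\mathbf a,\mathcal C)$, where $\mathcal C$ is the family of pairwise disjoint formed coalitions. It is \textbf{feasible} if $a_i\ge v(\{i\})$ for all $i$ and $a(S)\le v(S)$ for all $S\in\mathcal C$. The set of feasible states is $\Omega(v)$.
\end{definition}

\begin{proposition}\label{prop:feas}
Algorithm \ref{alg} keeps the state in $\Omega(v)$. A feasible state is in $\Pi(v)$ if and only if it has no free player and no blocking coalition.
\end{proposition}
\begin{proof}
Only the proposer changes its aspiration. It does so after leaving its coalition and never goes below $v(\{i\})$. A coalition forms only if it can pay the updated aspirations. This proves the first claim. If there is no free player and no blocking coalition, then $\mathcal C$ is a partition and $v(S)\le a(S)\le v(S)$ for all $S\in\mathcal C$, so the state is in $\Pi(v)$. The converse is immediate.
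\end{proof}

\subsection{Convergence Cases}
Throughout, $\tau$ denotes the number of iterations until absorption, and the constants in $O(\cdot)$ are absolute.

\subsubsection{Games with non-empty core}
\begin{thm}\label{thm:main}
Let $(N,v)$ be any TU game with $\Pi(v)\ne\emptyset$. From any state in $\Omega(v)$, Algorithm \ref{alg} is absorbed at a core solution in finite time with probability one, and
\[
\E\tau\le2^{O(n^3\log n)}.
\]
If, for some $\delta>0$, a core allocation satisfies $x_i-v(\{i\})\in\delta\mathbb Z$ for all $i$, then also
\[
\E\tau\le2^{O(n^2+n\log(2+\kappa))},
\]
where $\kappa=(K_v-\sum_iv(\{i\}))/\delta$.
\end{thm}

The second bound covers every game to which the main theorem of \cite{hs} applies, and the players need not know $\delta$.

\subsubsection{Games with possibly empty core}
When $\Pi(v)=\emptyset$, no partition is stable, so we let players divide their time. In the \emph{time-sharing variant}, the state is $(\mathbf a,\mathbf w)$ with $\mathbf w$ a participation vector, and each player stores the positive levels of its own coalitions. The state is feasible if $a_i\ge v(\{i\})$ for all $i$ and $a(S)\le v(S)$ whenever $w_S>0$. Player $i$ is free if $\ell_i<1$, and it \emph{withdraws} by setting $w_S\leftarrow0$ for all $S\ni i$. Two instructions of Algorithm \ref{alg} change.
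\begin{itemize}
\item Instead of dissolving its coalition before bargaining, the proposer withdraws if $g\ne0$ and keeps its coalitions if $g=0$.
\item To form $J$, the proposer lets $\theta$ be the minimum of $1$ and a new random fraction, and sets $w_J\leftarrow0$. All $j\in J$ with $\ell_j+\theta>1$ withdraw. Then $w_J\leftarrow\theta$.
\end{itemize}

\begin{thm}\label{thm:all}
In every TU game and from any feasible state, the time-sharing variant is absorbed at a balanced solution with probability one, and $\E\tau\le2^{O(n^3\log n)}$.
\end{thm}

By Proposition \ref{prop:lp}, the final aspirations have the least total that no coalition blocks, and the final levels maximize welfare among balanced vectors. If $\Pi(v)\ne\emptyset$, the final aspirations form a core allocation, although the levels may be fractional.

Subtracting $v(\{i\})$ from $a_i$ and from the value of each coalition containing $i$ preserves all gaps and commutes with both algorithms. Hence, \emph{in the proofs we assume $v(\{i\})=0$ for all $i$}.

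\subsection{Moves and Rounds}
\begin{definition}
For $i\in S$, the following outcomes of an iteration are called \textbf{moves}. Here $g$ is the current gap of $S$, and $t/|g|$ must be rational when $g\ne0$.
\begin{itemize}
\item $\Up(i,S,t)$ is available if $g>0$ and $0\le t\le g$, using $\lambda=t/g$. It is also available if $g=t=0$ and $i$ is free, using $\lambda=0$. It adds $t$ to $a_i$ and forms $S$.
\item $\Down(i,S,t)$, with $0\le t\le a_i$, is available if $g>0$, or if $g<0$ and $i$ is free. It uses $\lambda=2$ and $\mu=t/|g|$. It subtracts $t$ from $a_i$, dissolves the coalition of $i$, and forms no coalition.
\end{itemize}
A move has \textbf{height} at most $h$ if the fractions it uses can be written with numerator and denominator at most $h$.
\end{definition}

An available move of height at most $h$ occurs with probability at least
\begin{equation}\label{eq:prob}
\pi(h)=\bigl(n\,2^n(h+2)^8\bigr)^{-1}.
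\end{equation}
We therefore look for short sequences of moves whose heights are bounded in terms of $n$.

\begin{proposition}\label{prop:round}
Let $\mathcal E$ be a family of coalitions and $J$ a coalition. Suppose that $\mathbf r\in\mathbb R^n$ satisfies $r(S)=0$ for all $S\in\mathcal E$ and $r(J)=1$. Then there are an integer $1\le q\le9(n+1)H^2$ and a vector $\mathbf u\in\mathbb Z^n$ such that $u(S)=0$ for all $S\in\mathcal E$, $u(J)=q$, and
\[
|u_i|\le qH,\qquad |u_i/q-r_i|\le|r_i|\qquad\forall i\in N.
\]
\end{proposition}

Proposition \ref{prop:round} replaces a real solution of these equations by a rational one of bounded size. The error in each coordinate is bounded by that coordinate itself, however small or large it is.

\begin{proof}
Let $\sigma_i=1$ if $r_i\ge0$ and $\sigma_i=-1$ otherwise. Let $P$ be the set of $\mathbf z\ge0$ such that $(\sigma_iz_i)_{i\in N}$ satisfies the given equations. Then $P$ contains $|\mathbf r|=(|r_i|)_{i\in N}$. The coefficients and right-hand sides of the equations lie in $\{0,\pm1\}$. By Cramer's rule, every non-zero coordinate of a vertex of $P$ lies in $[1/H,H]$.

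Since $P$ lies in the non-negative orthant, the decomposition theorem for polyhedra and Carath\'eodory's theorem give
\[
|\mathbf r|\ge\sum_{k=1}^{n+1}\alpha_k\mathbf p^k,
\]
where the right side is a convex combination of vertices of $P$. Discard the terms with $\alpha_k<1/(3(n+1))$. The remaining weights sum to at least $2/3$. Rescaling them to sum to one gives $\mathbf z^0\in P$ with $\mathbf z^0\le\frac32|\mathbf r|$, whose non-zero coordinates lie between $1/(3(n+1)H)$ and $H$.

Put $D=9(n+1)H$ and $U_i=\lceil Dz^0_i\rceil/D$. Then
\[
z_i^0\le U_i\le\tfrac43z_i^0\le2|r_i|,\qquad U_i\le H.
\]
The polytope $\{\mathbf z\in P:\mathbf z\le\mathbf U\}$ contains $\mathbf z^0$, so it has a vertex $\mathbf z$. The coordinates with $0<z_i<U_i$ solve a non-singular square system with coefficients in $\{0,\pm1\}$ and right-hand sides in $\frac1D\mathbb Z$. Let $\Delta\le H$ be its absolute determinant, or $\Delta=1$ if there are no such coordinates. Then $q=D\Delta$ and $u_i=q\sigma_iz_i$ are integers. They have the required properties because $\mathbf z\in P$ and $0\le z_i\le\min\{2|r_i|,H\}$.
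\end{proof}

From now on, let $h=18n(n+1)H^3$.

\begin{proposition}\label{prop:relay}
Let $(\mathbf a,\mathcal C)\in\Omega(v)$, and let $\mathbf y\in\mathbb R^n$ satisfy
\begin{equation}\label{eq:box}
|a_i-y_i|\le y_i\qquad\forall i\in N.
\end{equation}
Let $\mathcal E$ consist of at most $n-1$ coalitions that are tight at both $\mathbf a$ and $\mathbf y$. Let $J$ be tight at $\mathbf y$ and blocking at $\mathbf a$, and put $\mathcal F=\mathcal E\cup\{J\}$. Then at most $5n$ moves, each of height at most $h$, lead to aspirations $\mathbf a'$ such that
\begin{enumerate}
\item[(i)] every coalition in $\mathcal F$ is tight at $\mathbf a'$;
\item[(ii)] $|a_i'-y_i|\le|a_i-y_i|$ for all $i$;
\item[(iii)] $a_i'=a_i$ if $i$ belongs to no coalition in $\mathcal F$.
\end{enumerate}
\end{proposition}

We call this sequence of moves a \emph{round}. When a member of a tight coalition moves by a multiple of some number $\eta$, the gap of that coalition becomes a multiple of $\eta$. The other members can then move by multiples of $\eta$ as well, without ever seeing $J$.

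\begin{proof}
Let $g$ be the gap of $J$ at $\mathbf a$. Apply Proposition \ref{prop:round} to $\mathbf r=(\mathbf y-\mathbf a)/g$, and put
\[
\mathbf z=\mathbf a+g\mathbf u/q,\qquad \eta=|g|/q.
\]
Every coalition in $\mathcal F$ is tight at $\mathbf z$. Also $|z_i-y_i|\le|a_i-y_i|$, so $\mathbf z\ge0$ by (\ref{eq:box}). Each $z_i-a_i$ is an integer multiple of $\eta$, and
\begin{equation}\label{eq:size}
\sum_i|z_i-a_i|\le\eta\,nqH\le\eta h/2.
\end{equation}

Let $\mathbf b$ denote the current aspirations during the round. Each $b_i$ will move monotonically from $a_i$ towards $z_i$. The current gap of $S\in\mathcal F$ is $z(S)-b(S)$. Call $i$ \emph{rising} if $b_i<z_i$, \emph{falling} if $b_i>z_i$, and \emph{pending} in either case. Call $S\in\mathcal F$ \emph{touched} once some member has strictly increased its aspiration. All gaps in $\mathcal F$ are initially non-negative, so an untouched coalition has a non-negative gap.

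As long as some $S\in\mathcal F$ is not tight, we \emph{visit} it using the three steps below. Between visits we maintain two invariants, both of which hold initially:
\begin{itemize}
\item[(I1)] $b_i\in\{a_i,z_i\}$ for every $i$.
\item[(I2)] Every pending member of a touched coalition is free.
\end{itemize}

\emph{Step 1: lowering.} If $S$ has falling members, pick one of them, $k$. Using $\Down$ moves through $S$, first lower $k$ to $z_k+\eta/2$, then lower every other falling member $j$ to $z_j$, and finally lower $k$ to $z_k$. By (I1) and the choice of $S$, the first move sees a non-zero integer multiple of $\eta$ as the gap. Each later move sees an odd multiple of $\eta/2$. Thus no move sees a zero gap. If $S$ is untouched, these gaps are positive. If $S$ is touched, the movers are free by (I2). In both cases the moves are available. No coalition is formed.

If $S$ has no rising member, the visit ends, and both invariants hold. Otherwise, the gap of $S$ is now the sum of $z_j-b_j$ over its rising members, which is positive.

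\emph{Step 2: releasing.} For each untouched $S'\in\mathcal F$ that contains a rising member of $S$, pick one such member $j$ and perform
\[
\Down(j,S,0),\quad\Up(j,S',0),\quad\Down(j,S,0).
\]
The first and third moves are available because $S$ is blocking. The first makes $j$ free. The second is then available because $S'$ has a non-negative gap. It forms $S'$, which the third move dissolves. Afterwards all members of $S'$ are free, every previously free player is free, and no aspiration has changed.

\emph{Step 3: raising.} Each rising member $j$ of $S$ in turn performs $\Up(j,S,z_j-b_j)$. These moves are available because the gap of $S$ equals the sum of the raises still to be made.

Invariant (I1) holds again. The only players who become banded in Step 3 are members of $S$, and none of them is pending any longer. Every newly touched coalition was released in Step 2. Hence (I2) also holds.

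After its visit, $S$ has no pending member and stays tight. So each coalition is visited at most once, and the round ends with (i). Claim (ii) follows from (I1). Claim (iii) holds because only members of visited coalitions move.

Steps 1 and 3 use at most one move per player, plus one extra move per visit, for a total of at most $2n$. Step 2 treats each coalition of $\mathcal F$ at most once, since that coalition is touched afterwards, so it uses at most $3n$ moves. In Steps 1 and 3, all step sizes and gaps are integer multiples of $\eta/2$. By (\ref{eq:size}), they are at most $h\eta/2$ in absolute value. Step 2 uses only the fractions $0$ and $2$. Thus every move has height at most $h$.
\end{proof}

\subsection{The Steering Sequences}\label{sec:steer}
Fix $(\mathbf x^*,\rho^*)\in\Pi(v)$ and any state in $\Omega(v)$. We construct a sequence of moves to a core solution in four stages. The reference vector $\mathbf y$ below is used only in the analysis.

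\textbf{First stage:} Apply the following moves for as long as either is possible.
\begin{itemize}
\item If a banded player $i$ belongs to a blocking coalition $S$, perform $\Down(i,S,0)$.
\item If a free player $i$ has $a_i>0$, perform $\Down(i,\{i\},a_i)$.
\end{itemize}
No coalition forms and no aspiration increases, so each player makes each kind of move at most once. The stage has at most $2n$ moves, of height at most $2$.

At its end, let $W$ be the set of banded players. Then $a_i=0$ outside $W$, and no blocking coalition meets $W$. Define
\begin{equation}\label{eq:y}
y_i=a_i\ \ (i\in W),\qquad y_i=x_i^*\ \ (i\notin W).
\end{equation}
Since $\mathbf x^*\ge0$, we have $0\le\mathbf a\le\mathbf y$, which implies (\ref{eq:box}). If $S$ is blocking at $\mathbf a$, then $y(S)=x^*(S)\ge v(S)$. Otherwise, $y(S)\ge a(S)\ge v(S)$. So $\mathbf y$ is coalitionally rational. Moreover,
\[
a(W)\le\sum_{S\in\mathcal C}v(S)\le x^*(W),
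\]
so $y(N)\le x^*(N)$. By Proposition \ref{prop:lp}, $\mathbf y\in X(v)$ and every $T\in\rho^*$ is tight at $\mathbf y$.

\textbf{Second stage:} Because $\mathbf a\le\mathbf y$, each $T\in\rho^*$ is tight or blocking at $\mathbf a$. For each blocking $T\in\rho^*$, run a round with $\mathcal E=\emptyset$ and $J=T$. By Proposition \ref{prop:relay}, this makes $T$ tight, preserves (\ref{eq:box}), and leaves the aspirations outside $T$ unchanged. After at most $|\rho^*|$ rounds, set $\mathcal E=\rho^*$.

\textbf{Third stage:} As in an active-set method, we now add tight constraints one at a time. We maintain that $\mathbf y$ is coalitionally rational, that (\ref{eq:box}) holds, and that the coalitions in $\mathcal E$ are tight at both $\mathbf a$ and $\mathbf y$ and have linearly independent indicator vectors.

As long as some coalition is blocking at $\mathbf a$, put
\[
s=\min_{S\text{ blocking at }\mathbf a}\ \frac{y(S)-v(S)}{y(S)-a(S)}\in[0,1),
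\]
let $J$ attain the minimum, and let $\mathbf y'=(1-s)\mathbf y+s\mathbf a$. Then $\mathbf y'$ is coalitionally rational, and $J$ and all coalitions in $\mathcal E$ are tight at $\mathbf y'$. Condition (\ref{eq:box}) holds for $\mathbf y'$ because
\[
|a_i-y_i'|=(1-s)|a_i-y_i|\le(1-s)y_i\le y_i'.
\]
The vector $\mathbf y'-\mathbf a$ sums to zero on each coalition in $\mathcal E$ but not on $J$. Hence the indicator vectors of $\mathcal E\cup\{J\}$ are linearly independent, and in particular $|\mathcal E|\le n-1$. Replace $\mathbf y$ by $\mathbf y'$, run a round, and add $J$ to $\mathcal E$. Proposition \ref{prop:relay} shows that the maintained properties persist.

Since $|\mathcal E|$ cannot exceed $n$, the second and third stages together have at most $n$ rounds. At their end, $\mathbf a$ is coalitionally rational and every $T\in\rho^*$ is tight.

\textbf{Fourth stage:} As long as some player $i$ is free, perform $\Up(i,T,0)$, where $i\in T\in\rho^*$. A coalition formed in this stage is never dissolved, since the coalitions of $\rho^*$ are disjoint. After at most $n$ moves there is no free player and no blocking coalition. By Proposition \ref{prop:feas}, the state is in $\Pi(v)$.

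\begin{proposition}\label{prop:abs}
The absorbing feasible states of Algorithm \ref{alg} are exactly the core solutions.
\end{proposition}
\begin{proof}
With no free player and no blocking coalition, no proposer acts. A blocking coalition allows a positive raise. A free player $i$ can perform $\Down(i,\{i\},a_i)$ if $a_i>0$ and $\Up(i,\{i\},0)$ otherwise. Each of these moves changes the state, so the claim follows from Proposition \ref{prop:feas}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
From a given initial state, the process is a Markov chain on countably many feasible states. From each of them, the four stages reach $\Pi(v)$ in at most $5n^2+3n\le M:=7n^2$ moves of height at most $h$. By (\ref{eq:prob}), Proposition \ref{prop:abs}, and the Markov property,
\[
\Pr(\tau>kM)\le\bigl(1-\pi(h)^M\bigr)^k\qquad\forall k\ge0.
\]
Hence $\E\tau\le M\pi(h)^{-M}$. Since $\log h=O(n\log n)$, this is $2^{O(n^3\log n)}$.

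For the second bound, choose $\mathbf x^*\in\delta\mathbb Z^n$ and run the first stage. If $T\in\rho^*$ is not blocking, then $a(T)\ge v(T)=y(T)$, so $\mathbf a=\mathbf y$ on $T$. If $T$ is blocking, it misses $W$, so $\mathbf a=0$ and $\mathbf y=\mathbf x^*$ on $T$. In that case, let each $j\in T$ with $x_j^*>0$ perform $\Up(j,T,x_j^*)$. The gap always equals the sum of the remaining raises, so these moves are available and have height at most $\kappa$. Now $\mathbf a=\mathbf y$, and the fourth stage completes the sequence. It has at most $4n$ moves of height at most $2+\kappa$. Thus $\E\tau\le4n\,\pi(2+\kappa)^{-4n}$, as claimed.
\end{proof}

\subsection{Steering with Time Sharing}
\begin{proof}[Proof of Theorem \ref{thm:all}]
A player withdraws before changing its aspiration, and the formation rule keeps all loads at most one. Hence feasibility is preserved as in Proposition \ref{prop:feas}. A feasible state with no free player and no blocking coalition is a balanced solution and is absorbing. Moves are available under the same conditions as before, and a $\Up$ move now also specifies $\theta$. Fix $(\mathbf x^*,\mathbf w^*)$ as in Proposition \ref{prop:lp}(ii), and let $\mathcal B=\{S:w_S^*>0\}$. We adapt the four stages.

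Run the first stage with ``banded'' read as ``having positive load''. It ends after at most $2n$ moves. Let $W$ be the set of players with positive load. No blocking coalition meets $W$, and $a_i>0$ implies $\ell_i=1$. Therefore
\[
a(W)=\sum_Sw_S\,a(S)\le\sum_Sw_S\,x^*(S)\le x^*(W).
\]
As before, the vector $\mathbf y$ in (\ref{eq:y}) belongs to $X(v)$ and satisfies (\ref{eq:box}). Every coalition in $\mathcal B$ is tight at $\mathbf y$.

In all rounds, take $\theta=0$. No level then increases, so the players outside $W$ remain free. The players in $W$ have $a_i=y_i$. This equality survives every round and every update of $\mathbf y$, so they are never pending. Thus every pending player is always free. In the proof of Proposition \ref{prop:relay}, Step 2 and the sign of $g$ served only to make the moves of Step 1 available. We may therefore omit Step 2, and a round now works whenever the gap of $J$ is non-zero, whatever its sign.

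For the second stage, start with $\mathcal E=\emptyset$ and take the coalitions $J\in\mathcal B$ in turn. Run a round if $J$ is not tight, and in either case add $J$ to $\mathcal E$. Then run the third stage unchanged. After at most $n$ rounds in total, $\mathbf a$ is coalitionally rational and every coalition in $\mathcal B$ is tight.

For the fourth stage, let $i$ be free. Since $\ell_i<1=\sum_{S\ni i}w_S^*$, some $T\in\mathcal B$ containing $i$ has $w_T<w_T^*$. Perform $\Up(i,T,0)$ with $\theta=w_T^*$, and repeat while a free player exists. In such a move, a player $j$ withdraws only if $w_S>w_S^*$ for some $S\ni j$. Once $j$ has withdrawn, $w_S\le w_S^*$ holds for all $S\ni j$ for the rest of the stage. So at most $n$ moves involve a withdrawal. Every other move increases the number of $T\in\mathcal B$ with $w_T=w_T^*$, so at most $n$ of those occur consecutively. The stage ends at a balanced solution after at most $n(n+2)$ moves.

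The whole sequence has $O(n^2)$ moves. Each specifies at most three fractions, with numerators and denominators at most $h$. The probability estimate in the proof of Theorem \ref{thm:main} now gives the result.
\end{proof}

\subsection{Communication Drops}
The loss of dissolution notices is studied by simulation in \cite{hs}. For Algorithm \ref{alg}, one additional bit in each reply preserves the convergence guarantee.

Let each player keep a record $C_i$ of its coalition and regard itself as free when $C_i=\emptyset$. A player leaving $S$ notifies the other members, and a recipient whose record is $S$ clears it. Each notice is lost independently with probability $\xi<1$. All other messages arrive, and notices are processed before a new coalition is recorded. We add the following check. When $i$ proposes $J=C_i$, each member also reports whether its own record is $J$. If some record differs, $i$ clears its record and the iteration ends.

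\begin{corollary}
If $\Pi(v)\ne\emptyset$, then from any state in $\Omega(v)$ this process is absorbed at a core solution with probability one, and $\E\tau\le2^{O(n^3\log n)}(1-\xi)^{-7n^3}$.
\end{corollary}
\begin{proof}
Call $S$ formed if all its members record it, and call any other non-empty record stale. No member of a formed $S$ has changed its aspiration since $S$ was last formed, or since the start, so $a(S)\le v(S)$. A stale record is cleared by one proposal, which creates no new stale record. Thus at most $n$ specified proposals lead to a feasible state without stale records. From there, follow the sequence of Section \ref{sec:steer}. Each of its at most $7n^2$ moves needs one notice to reach each of at most $n$ players. At a core solution, every check passes and no notice is sent. The bound follows as in Theorem \ref{thm:main}.
\end{proof}

\section{ILLUSTRATIVE EXAMPLES}
In this section, we show that fixed steps cannot give the guarantees of Theorem \ref{thm:main}.

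\subsection{Setup}
The Coalition Proposal algorithm \cite{hs} draws $i$ and $J$ as in Algorithm \ref{alg}. If $a(J)+\delta\le v(J)$, the proposal \emph{succeeds}: $a_i$ increases by $\delta$, the coalitions meeting $J$ dissolve, and $J$ forms. Otherwise, a free proposer lowers its aspiration by $\delta$, but not below $v(\{i\})$, and forms $\{i\}$ if it is then at $v(\{i\})$. Call $\delta$ \emph{admissible} if all coalition values and all coordinates of some core allocation lie in $\delta\mathbb Z$. In the games below $v(\{i\})=0$, and all players start free with zero aspirations.

\subsection{A Game with No Admissible Step}
Let $n=3$, $v(\{1,2\})=2$, $v(\{1,3\})=v(\{2,3\})=1+\sqrt2$, and $v(N)=2+\sqrt2$. Adding the three pair constraints shows that the only core allocation is $(1,1,\sqrt2)$. It lies in no grid $\delta\mathbb Z^3$, so the fixed-step algorithm never reaches it. By Theorem \ref{thm:main}, Algorithm \ref{alg} reaches it in finite expected time.

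\subsection{Games Where Every Admissible Step Is Slow}
For $n$ divisible by $4$ and an integer $m\ge1$, define
\[
v(S)=\begin{cases}
0&\text{if }|S|\le1,\\
-1&\text{if }2\le|S|<3n/4,\\
m|S|&\text{if }|S|\ge3n/4.
\end{cases}
\]
Here $K_v=mn$, and $\{N\}$ is the only optimal partition. The constraints for the coalitions $N\setminus\{i\}$ show that the only core allocation is $(m,\dots,m)$. A step $\delta$ is admissible exactly when $1/\delta$ is an integer.

\begin{thm}\label{thm:lower}
There is an absolute constant $n_0$ such that, in these games, for all $n\ge n_0$ divisible by $4$, all $m\ge1$, and every admissible $\delta$, the Coalition Proposal algorithm started as above satisfies
\[
\E\tau\ge2^{\,nK_v/(1600\,\delta)}\ge2^{\,n^2m/1600}.
\]
On the same games, Algorithm \ref{alg} satisfies $\E\tau\le2^{O(n^2)}$ for every $m$.
\end{thm}
\begin{proof}
The last claim is the second bound of Theorem \ref{thm:main} with grid width $m$, so that $\kappa=n$.

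For the lower bound, we may assume that $\tau<\infty$ almost surely. Measure payoffs in units of $\delta$, and put $d=m/\delta$ and $R=nd=K_v/\delta$. Aspirations are then integers in $[0,R]$. A proposal succeeds exactly when its coalition is blocking, which requires at least $k=3n/4$ members. Define
\[
Z=\sum_{i\in N}\left(\min\{a_i,d\}+\frac{\max\{a_i-d,0\}}{n^2}\right),
\]
and let $Z_t$ be its value just before the $t$-th success. Then $Z_1=0$ and $Z_{t+1}\le Z_t+1$. The core solution has $Z=R$ and can be entered only through a success. Hence $\tau\ge\nu$, where $\nu=\min\{t:Z_t\ge R-1\}$.

Put $\zeta=39R/40$. Condition on the history up to the $t$-th success, including the fact that this proposal succeeds but not the proposal itself. We claim that, for large $n$, if $t<\nu$ and $Z_t\ge\zeta$, then
\begin{equation}\label{eq:drift}
\Pr(Z_{t+1}>Z_t-1)\le2^{-n/10}.
\end{equation}

First, the successful coalition $S$ is drawn among the blocking coalitions with probability proportional to $|S|$. Call a coalition \emph{large} if it has more than $19n/20$ members. By the entropy bound on binomial sums, there are at most $2^{0.29n}$ large coalitions. Suppose that a large coalition of size $s$ is blocking, so that its average aspiration is below $d$. In every cyclic order of its members, at least one of the $s$ arcs of length $k$ also has average aspiration below $d$ and is blocking. Averaging over cyclic orders shows that at least a fraction $1/s$ of its $k$-subsets are blocking. Since $n/5\le s-k\le s/4$, their number is at least
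\[
\frac1n\binom{s}{s-k}\ge\frac1n\left(\frac{s}{s-k}\right)^{s-k}\ge\frac{2^{0.4n}}{n}.
\]
Thus $S$ is large with probability at most $\frac43n\,2^{-0.11n}$.

Second, suppose that $S$ is not large. The second terms in $Z$ sum to at most $nR/n^2=d$. So $Z_t\ge\zeta$ implies that at most $n/40+1$ players have zero aspiration. At least $n/20$ players lie outside $S$, so for $n\ge120$ we can fix two of them with positive aspirations. Both are free after the success. Indeed, any earlier non-singleton coalition has at least $k$ members and therefore meets $S$, and a player in a singleton coalition has zero aspiration.

Consider the next $n^4$ iterations. In one iteration, each coalition is proposed with probability at most $2^{1-n}$. By Hoeffding's inequality and a union bound, the probability that some proposal in this period has at least $k$ members is at most $2n^4e^{-n/8}$. Splitting the period into $n^2$ windows of length $n^2$ shows that the probability that one of the two players is activated fewer than $n^2$ times is at most $2n^2e^{-n}$. If neither event occurs, all these proposals fail, and each of the two players either loses $n^2$ units or reaches zero. Each thereby lowers $Z$ by at least one, so $Z_{t+1}\le Z_t-1$. The three error probabilities sum to at most $2^{-n/10}$ for large $n$, which proves (\ref{eq:drift}).

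Finally, let $\beta=2^{n/20}\ge2$ and $t<\nu$. If $Z_t\ge\zeta$, then by (\ref{eq:drift}) the conditional expectation of $\beta^{Z_{t+1}}$ is at most
\[
\beta^{Z_t}\bigl(\beta^{-1}+\beta^{-2}\beta\bigr)\le\beta^{Z_t}.
\]
If $Z_t<\zeta$, then $\beta^{Z_{t+1}}\le\beta^{\zeta+1}$. In both cases, the conditional expected increment of $\beta^{Z_t}$ is at most $\beta^{\zeta+1}$. Summing the increments before $\nu$ and applying Fatou's lemma gives
\[
\beta^{R-1}\le1+\beta^{\zeta+1}(\E\nu-1)\le\beta^{\zeta+1}\E\nu.
\]
For $n\ge160$ we have $R\ge160$, and hence $\E\tau\ge\beta^{R/40-2}\ge\beta^{R/80}=2^{nR/1600}$.
\end{proof}

\subsection{Dependence on the Number of Players}
Exponential dependence on $n$ cannot be avoided by dynamics that learn only the value of the proposed coalition and form only proposed coalitions. For $n\ge4$, give value one to a uniformly random coalition $S_0$ of size $\lfloor n/2\rfloor$ and value zero to all others. Core solutions exist, and each of them has $S_0$ in its partition. Until $S_0$ is proposed, all observed values are zero. So, for some $S_0$, the expected number of proposals is at least $\frac12\binom{n}{\lfloor n/2\rfloor}=2^{\Omega(n)}$.

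\section{CONCLUSION}
We showed that agents who store only an aspiration and a coalition can reach an exact core solution of any real-valued TU game that has one, in expected time bounded in terms of the number of players. Fixed steps may miss the core altogether, and with an admissible step they may need time exponential in $1/\delta$. With time sharing, the dynamics settle in every game, and with a one-bit check, Algorithm \ref{alg} tolerates lost dissolution notices.

The guarantees rely on exact arithmetic, and the worst-case bounds are too large to serve as practical running times. Two questions remain open: where the best possible exponent lies between $n$ and $n^3\log n$, and whether Theorem \ref{thm:main} still holds if a proposer keeps its coalition after a failed proposal.

\begin{thebibliography}{99}
\bibitem{saad} W. Saad, Z. Han, M. Debbah, A. Hj{\o}rungnes, and T. Ba\c{s}ar, ``Coalitional game theory for communication networks,'' \emph{IEEE Signal Processing Magazine}, vol. 26, no. 5, 2009.
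\bibitem{hs} A. Hamed and J. S. Shamma, ``Distributed learning dynamics for coalitional games,'' arXiv:2309.06705, 2023.
\bibitem{as} T. Arnold and U. Schwalbe, ``Dynamic coalition formation and the core,'' \emph{Journal of Economic Behavior and Organization}, vol. 49, 2002.
\bibitem{nax} H. H. Nax, ``Uncoupled aspiration adaptation dynamics into the core,'' \emph{German Economic Review}, vol. 20, 2019.
\bibitem{hs2} A. Hamed and J. S. Shamma, ``Distributed learning dynamics converging to the core of $B$-matchings,'' arXiv:2409.07754, 2024.
\bibitem{wu} L. S.-Y. Wu, ``A dynamic theory for the class of games with nonempty cores,'' \emph{SIAM Journal on Applied Mathematics}, vol. 32, 1977.
\bibitem{nb} D. Bauso and A. Nedi\'c, ``Dynamic coalitional TU games: Distributed bargaining among players' neighbors,'' arXiv:1101.4536, 2011.
\bibitem{mp} M. Montero and A. Possajennikov, ``\,`Greedy' demand adjustment in cooperative games,'' \emph{Annals of Operations Research}, 2023, doi:10.1007/s10479-023-05179-8.
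\bibitem{brs} S. B\'eal, E. R\'emila, and P. Solal, ``Accessibility and stability of the coalition structure core,'' \emph{Mathematical Methods of Operations Research}, vol. 78, 2013.
\bibitem{koczy} L. \'A. K\'oczy, ``The core can be accessed with a bounded number of blocks,'' \emph{Journal of Mathematical Economics}, vol. 43, pp. 56--64, 2006.
\bibitem{lp} J. D. Leshno and B. S. R. Pradelski, ``The importance of memory for price discovery in decentralized markets,'' \emph{Games and Economic Behavior}, vol. 125, pp. 62--78, 2021.
\bibitem{bennett} E. Bennett, ``The aspiration approach to predicting coalition formation and payoff distribution in sidepayment games,'' \emph{International Journal of Game Theory}, vol. 12, 1983.
\bibitem{shapley} L. S. Shapley, ``On balanced sets and cores,'' \emph{Naval Research Logistics Quarterly}, vol. 14, 1967.
\bibitem{schrijver} A. Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
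\end{thebibliography}

\end{document}
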